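# Optimal convergence exponents for non-Lipschitz monotone variational inequalities on arbitrary bounded convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the shape of the feasible set governs the number of operator evaluations needed to solve a monotone variational inequality in a real Hilbert space. To every bounded closed convex set $C$ we attach a number $\alpha(C)\in[1/2,\infty]$, defined by the growth of its sequential fat-shattering dimension. For $\nu$-Hölder monotone operators, the optimal convergence exponent of deterministic algorithms, measured by the dual gap, is exactly $(1+\nu)\alpha(C)$. For convex minimization with a $\nu$-Hölder gradient it is $(1+\nu)\alpha(C)+\nu$. The upper bounds come from a projection and contraction algorithm and an inertial algorithm. When the dimension at scale $\delta$ has exact order $\delta^{-1/\alpha}$, we determine the optimal rates for every modulus of continuity $\omega$, up to constants if $\alpha<1$ and up to a squared logarithm in the number of evaluations otherwise. On the Hilbert cube the optimal gap after $N$ evaluations has exact order $\omega(1/N)/N$. Only oracle calls are counted.

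**Keywords** Variational inequality · Projection and contraction method · Inertial method · Uniformly continuous operator · Oracle complexity · Sequential fat-shattering dimension

**Mathematics Subject Classification** 47J20 · 65K15 · 90C25 · 90C60 · 52A23

## 1 Introduction

The aim of this paper is to find the best rate at which a monotone variational inequality can be solved on a prescribed feasible set. Let $C$ be a nonempty, bounded, closed, and convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. We consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

The accuracy of a point $x\in C$ is measured by the dual gap

$$\operatorname{gap}(x)=\sup_{u\in C}\langle Au,x-u\rangle .$$

If $A$ is monotone and continuous, the gap vanishes exactly at the solutions.

We first review the methods behind our question. The extragradient method of Korpelevich [1] evaluates $A$ twice per iteration. The projection and contraction method of He [2] combines the two values in one direction. From a base point $q_n$ it computes

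$$s_n=P_C(q_n-\lambda_nAq_n),\qquad d_n=q_n-s_n-\lambda_n(Aq_n-As_n), \tag{PCM}$$

and then moves along $-d_n$. Tan and Qin [3] chose $q_n$ by inertial extrapolation and $\lambda_n$ by an Armijo search. They proved strong convergence of four such algorithms for pseudo-monotone, uniformly continuous, and sequentially weakly continuous operators. Their non-Lipschitz test problem is posed on the Hilbert cube $\{x\in\ell_2:|x_i|\le1/i\}$, which is compact but infinite-dimensional. Their theorems give no rates and do not distinguish this set from a ball. This raises three questions. How much does the shape of $C$ help? Can the direction $d_n$ exploit it? What can inertia add?

On a ball, the optimal rates for $\nu$-Hölder data are $N^{-(1+\nu)/2}$ for monotone problems and $N^{-(1+3\nu)/2}$ for convex minimization; see [4–8]. For other sets, even the complexity of Lipschitz convex minimization was posed as an open problem by Guzmán [9]. Two recent papers are the closest to ours. Bullins et al. [10] bound the minimax error of Lipschitz convex minimization in general pairs of geometries through the ordinary and the sequential fat-shattering dimensions. Loginov et al. [11] study mismatched geometries, including simplices. For Lipschitz monotone operators they obtain the rate $N^{-2}$ up to logarithms, with a deterministic lower bound of the same exponent. To our knowledge, no earlier result identifies the optimal exponent for every bounded convex subset of a Hilbert space.

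We answer the three questions for monotone operators and deterministic algorithms. Let $T(\delta)$ be the depth of the deepest binary tree of hyperplanes that splits $C$ with gaps of width $\delta$ (Definition 2.1), and put

$$\alpha(C)=\sup\{\alpha>0:\ T(\delta)=O(\delta^{-1/\alpha})\text{ as }\delta\to0\}. \tag{1.1}$$

For every $C$ and every $\nu\in[0,1]$, the optimal exponents are

$$(1+\nu)\,\alpha(C)\ \text{ for (VIP)},\qquad (1+\nu)\,\alpha(C)+\nu\ \text{ for convex minimization}.$$

If $T(\delta)\asymp\delta^{-1/\alpha}$, then for any modulus $\omega$ the optimal errors are $N^{-\alpha}\omega(N^{-\alpha})$ and $N^{-\alpha}\omega(N^{-\alpha-1})$. These orders are exact when $\alpha<1$. When $\alpha\ge1$, our upper bounds have $N/\ln^2N$ in place of $N$.

The main difficulty is the lower bound. The hyperplanes of a tree depend on the branch, and a later one may be strongly violated at an earlier query. They therefore cannot serve directly as values of a monotone operator. We overcome this by an orthogonalization procedure that is paid for by discarding leaves (Lemma 3.3). Example 4.3 shows that trees are needed: the ordinary fat-shattering dimension can be as small as the square root of the true complexity.

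Section 2 contains definitions and known facts. Section 3 presents the algorithms, the lower bounds, and the main theorems. Section 4 treats particular sets, and Sect. 5 concludes.

## 2 Preliminaries

Let $D$ be the diameter of $C$, and let $B[q,r]$ denote a closed ball. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r$ is nonincreasing. Thus

$$\omega(kr)\le k\,\omega(r)\quad(k\ge1),\qquad \omega(\eta)\min\{r/\eta,1\}\le\omega(r)\quad(\eta>0). \tag{2.1}$$

Examples are $\omega(r)=Lr^\nu$ for $r>0$, with $0\le\nu\le1$.

A *cut* is an affine function $\ell:\mathcal H\to\mathbb R$ with $\|\nabla\ell\|\le1$. The next notion is the sequential fat-shattering dimension of online learning [12, 13], applied to linear functionals.

**Definition 2.1** Let $\delta>0$. Put $T_\delta(\emptyset)=-1$ and $T_\delta(V)\ge0$ for $V\neq\emptyset$. We say that $T_\delta(V)\ge n+1$ if there is a cut $\ell$ with

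$$T_\delta(V\cap\{\ell\le0\})\ge n\quad\text{and}\quad T_\delta(V\cap\{\ell\ge\delta\})\ge n .$$

We write $T(\delta)=T_\delta(C)$.

Our algorithms use a second quantity.

**Definition 2.2** For closed convex $V$, put $R_\delta(\emptyset)=-1$ and $R_\delta(V)\ge0$ for $V\ne\emptyset$. We say that $R_\delta(V)\ge n+1$ if for every $q\in\mathcal H$ there is a closed convex $V'\subset V$ with $\operatorname{dist}(q,V')\ge\delta$ and $R_\delta(V')\ge n$. We write $R(\delta)=R_\delta(C)$.

Both quantities increase with $V$ and decrease with $\delta$.

**Lemma 2.1** *Let $V\subset C$ be nonempty.*

1. *For every cut $\ell$, at least one of $V\cap\{\ell\le0\}$ and $V\cap\{\ell\ge\delta\}$ has smaller $T_\delta$ than $V$.*
2. *If $V$ is closed and convex, then $T_{2\delta}(V)\le R_\delta(V)\le D^2/\delta^2$.*
3. *If $V$ is closed and convex, there is $q\in V$ such that every closed convex $V'\subset V$ with $\operatorname{dist}(q,V')\ge\delta$ satisfies $R_\delta(V')<R_\delta(V)$. We call $q$ a $\delta$-center of $V$.*

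*Proof* Every point is at distance at least $\delta$ from one of the sets $\{\ell\le0\}$ and $\{\ell\ge2\delta\}$. Induction gives the first inequality in 2.

If $R_\delta(V)\ge n$, take $q_0\in V$. Construct nonempty sets $V\supset V_1\supset\dots\supset V_n$ with $\operatorname{dist}(q_{k-1},V_k)\ge\delta$ and $q_k=P_{V_k}q_{k-1}$. For $z\in V_n$ we have $\|q_k-z\|^2\le\|q_{k-1}-z\|^2-\delta^2$, so $n\delta^2\le D^2$.

Both quantities are therefore finite, and 1 follows from the definition. The definition also gives a point $q\in\mathcal H$ with the property in 3. We may replace it by $P_Vq$, which is no farther from any point of $V$. □

In particular, $\alpha(C)\ge1/2$.

**Lemma 2.2** *Let $h_1,\dots,h_m$ be affine. If no $u\in C$ satisfies $h_i(u)\ge0$ for all $i$, then some convex combination of the $h_i$ is nonpositive on $C$.*

*Proof* Separate the convex set $\{(h_i(u))_i:u\in C\}$ from the nonnegative orthant of $\mathbb R^m$. □

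For compact $X\subset\mathbb R^M$, let $w(X)=\mathbb E\max_{x\in X}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. Let $\gamma_\sigma$ be the law of $\sigma\xi$, and put

$$W_\sigma(X)=(2\pi\sigma^2)^{-M/2}\int_{\mathbb R^M}e^{-\operatorname{dist}(x,X)^2/(2\sigma^2)}\,dx .$$

This functional is monotone, translation invariant, and subadditive under unions.

**Lemma 2.3** *The following hold with absolute constants $c$.*

1. *(Grünbaum; see [14].) A half-space whose boundary contains the centroid of a log-concave density carries at most the fraction $1-1/e$ of its mass.*
2. *(Šidák [15].) For unit vectors $g_1,\dots,g_n$, we have $\gamma_\sigma\{x:|\langle g_t,x\rangle|\le2\sigma\ \forall t\}\ge0.95^n$.*
3. *(McMullen [16], Vitale [17].) If $X$ is compact and convex, then $\ln W_\sigma(X)\le w(X)/\sigma$.*
4. *(Sudakov; see [18].) An $r$-separated subset of $X$ has at most $\exp(c\,w(X)^2/r^2)$ points.*
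5. *(Rogers and Shephard [19].) For a convex body $X\subset\mathbb R^k$, $\operatorname{vol}(X-X)\le4^k\operatorname{vol}(X)$.*
6. *(Milman and Pisier [20]; see [21] for this form.) For a symmetric convex body $X\subset\mathbb R^M$,*
$$w(X)\le c\sum_{k=1}^Mk^{-1/2}\ln(1+k)\,v_k(X).$$
*Here $v_k(X)$ is the supremum, over orthogonal projections $P$ of rank $k$, of the radius of the $k$-dimensional ball with the same volume as $PX$.*

## 3 Main results

We work under the following conditions.

(C1) The set $C$ is nonempty, bounded, closed, and convex, and $\omega$ is a modulus.

(C2) The operator $A:\mathcal H\to\mathcal H$ is monotone and $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

(C3) There is a continuous convex function $f:\mathcal H\to\mathbb R$ with $Ax\in\partial f(x)$ for all $x$.

An algorithm is deterministic and knows $C$ and $\omega$. It makes at most $N$ adaptive queries anywhere in $\mathcal H$ and returns a point $\hat x\in C$. We define two minimax errors.

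- $G_N$ is the infimum over algorithms of the worst value of $\operatorname{gap}(\hat x)$ under (C2). A query at $x$ returns $Ax$.
- $F_N$ is the infimum over algorithms of the worst value of $f(\hat x)-\min_Cf$ under (C2) and (C3). A query at $x$ returns $f(x)$ and $Ax$.

### 3.1 The projection and contraction algorithm

Our first scheme keeps the direction of (PCM) and takes a center as its base point.

**Algorithm 3.1**

**Initialization:** Take $\delta>0$. Put $V_1=C$ and $n=1$.

**Step 1.** Let $q_n$ be a $\delta$-center of $V_n$. Let $s_n$ minimize $\langle Aq_n,\cdot\rangle$ over $C\cap B[q_n,\delta]$. Choose a multiplier $\mu_n\ge0$, equal to zero unless $\|s_n-q_n\|=\delta$, such that

$$\langle Aq_n+\mu_n(s_n-q_n),u-s_n\rangle\ge0,\quad\forall u\in C. \tag{3.1}$$

**Step 2.** Compute

$$d_n=\mu_n(q_n-s_n)-(Aq_n-As_n),\qquad h_n(u)=\langle d_n,q_n-u\rangle-\delta\|d_n\| .$$

If $d_n=0$, return $s_n$.

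**Step 3.** Put $V_{n+1}=V_n\cap\{h_n\ge0\}$. If this set is empty, choose convex weights $p_i$ with $\sum_ip_ih_i\le0$ on $C$ and return $\sum_ip_is_i$. Otherwise increase $n$ by one and repeat.

**Remark 3.1** The multiplier exists because $q_n\in C$ is interior to the ball. If $\mu_n>0$, then $s_n=P_C(q_n-\mu_n^{-1}Aq_n)$, and $d_n$ is a positive multiple of the direction in (PCM). The algorithm does not use $\omega$. The weights exist by Lemma 2.2 and form an accuracy certificate in the sense of [22].

**Lemma 3.1** *Under (C1) and (C2), Algorithm 3.1 makes at most $2R(\delta)+2$ queries, and its output satisfies $\operatorname{gap}(\hat x)\le2\delta\omega(\delta)$. Under (C3), also $f(\hat x)-\min_Cf\le2\delta\omega(\delta)$.*

*Proof* If $d_n\ne0$, then $\operatorname{dist}(q_n,V_{n+1})\ge\delta$, so $R_\delta(V_{n+1})<R_\delta(V_n)$. This bounds the number of queries.

We have $\langle d_n,q_n-s_n\rangle\ge\mu_n\delta^2-\delta\omega(\delta)$ and $\|d_n\|\le\mu_n\delta+\omega(\delta)$. Hence

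$$\langle d_n,q_n-s_n\rangle\ge\delta\|d_n\|-2\delta\omega(\delta).$$

Together with (3.1), this gives, for $u\in C$,

$$\langle As_n,s_n-u\rangle\le\langle d_n,s_n-u\rangle\le h_n(u)+2\delta\omega(\delta).$$

Thus $\sum_ip_i\langle As_i,s_i-u\rangle\le2\delta\omega(\delta)$, where we take $p_n=1$ if $d_n=0$. The left side is at least $\langle Au,\hat x-u\rangle$ by monotonicity. Under (C3) it is also at least $f(\hat x)-f(u)$. □

### 3.2 The inertial algorithm

Under (C3), the query point can combine the center with a running average. This is the device of accelerated level methods [23].

**Algorithm 3.2**

**Initialization:** Take $\delta,\varepsilon>0$, an integer $n\ge1$, and $x_0\in C$. Put $\theta=1/n$, $\lambda=f(x_0)-\varepsilon/2$, $x=x_0$, and $V=C$.

**Step 1.** Let $q$ be a $\delta$-center of $V$. Compute $y=(1-\theta)x+\theta q$ and put $l(u)=f(y)+\langle Ay,u-y\rangle$. Let $s$ minimize $l$ over $C\cap B[q,\delta]$.

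**Step 2.** If $l(s)\le\lambda$, replace $x$ by $(1-\theta)x+\theta s$. Otherwise replace $V$ by $V\cap\{l\le\lambda\}$.

**Step 3.** If $V=\emptyset$, return $x_0$. If $x$ has been updated $2n$ times, return $x$. Otherwise repeat.

**Lemma 3.2** *Assume (C1)–(C3), $R(\delta)\le n$, $8\delta\omega(\delta/n)\le\varepsilon$, and $f(x_0)-\min_Cf\le\varepsilon$. Then Algorithm 3.2 makes at most $5n$ queries and returns a point with error at most $3\varepsilon/4$.*

*Proof* Each update of $V$ removes $C\cap B[q,\delta]$ and so decreases $R_\delta(V)$. There are at most $n+1$ such updates, and hence at most $3n+2\le5n$ queries.

Since $l\le f$, only points with $f>\lambda$ are removed. If $V$ becomes empty, the error of $x_0$ is therefore at most $\varepsilon/2$.

An updated point $x^+$ lies within $\theta\delta$ of $y$. Hence

$$f(x^+)\le l(x^+)+\theta\delta\,\omega(\theta\delta)\le(1-\theta)f(x)+\theta(\lambda+\varepsilon/8).$$

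After $2n$ updates, $f(x)\le\lambda+\varepsilon/8+e^{-2}\cdot3\varepsilon/8\le f(x_0)-\varepsilon/4$. □

**Theorem 3.1** *Assume (C1), and let $\alpha,B>0$. Suppose that $R(Bn^{-\alpha})\le n$ for $1\le n\le N$, and put $\rho=BN^{-\alpha}$. If $N\ge N_\alpha$, then*

$$G_N\le c_\alpha\,\rho\,\omega(\rho),\qquad F_N\le c_\alpha\,\rho\,\omega(\rho/N),$$

*where $N_\alpha$ and $c_\alpha$ depend only on $\alpha$.*

*Proof* For the first bound, use Lemma 3.1 with $n=\lfloor N/2\rfloor-1$ and $\delta=Bn^{-\alpha}$, and apply (2.1).

For the second, we may assume that $\omega\not\equiv0$. Put $\delta_j=B2^{-j\alpha}$ and $\varepsilon_j=8\delta_j\omega(2^{-j}\delta_j)$. Algorithm 3.1 with $\delta=B$ reaches error $\varepsilon_0$ in four queries.

By (2.1), $\varepsilon_{j-1}\le2^{1+2\alpha}\varepsilon_j$. Thus a number $k_\alpha$ of calls of Algorithm 3.2, with $n=2^j$ and $\delta=\delta_j$, suffices to pass from $\varepsilon_{j-1}$ to $\varepsilon_j$. Error $\varepsilon_j$ is reached within $4+10k_\alpha2^j$ queries. Take the largest $j$ for which this number is at most $N$. □

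### 3.3 Lower bounds

The following lemma turns an arbitrary tree into directions orthogonal to everything the algorithm has done so far.

**Lemma 3.3** *Let $K\ge2$ and $m\ge1$ be integers with*

$$T(K\delta)\le T(\delta)/8,\qquad 200\,m\log_2K\le T(\delta).$$

*Suppose that an opponent successively presents linear subspaces $E_1\subset\dots\subset E_m$ of dimension at most $2m$, each of which may depend on our earlier replies. Then we can reply to each $E_t$ with a unit vector $g_t\perp E_t$ so that, at the end, some $z\in C$ satisfies*

$$\langle g_t,z\rangle\ge\delta/4,\qquad t=1,\dots,m .$$

*Proof* Put $n=T(\delta)$. Definition 2.1 gives a complete binary tree of depth $n$, with a cut $\ell_v$ at each inner vertex $v$ and a point of $C$ at each leaf. At the leaves below the child $v0$ we have $\ell_v\le0$. At those below $v1$ we have $\ell_v\ge\delta$. We identify the leaves with their points, which are distinct.

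We maintain a nonempty set $L$ of leaves. Let $L_v$ be the part of $L$ below $v$, let $|v|$ be the depth of $v$, and put

$$\Psi(L)=\max_v\,(3/2)^{|v|}\,|L_v| ,$$

where $v$ ranges over all vertices, including leaves. Initially $\Psi=2^n$. After every change of $L$, we choose a maximizing vertex $v$, call it *current*, and replace $L$ by $L_v$. This does not change $\Psi$, and it has two consequences.

- Keeping at least a fraction $\phi$ of $L$ decreases $\log_2\Psi$ by at most $\log_2(1/\phi)$. We call this number the *cost*.
- While the total cost is less than $n\log_2(4/3)$, we have $\Psi>(3/2)^n$. The current vertex is then not a leaf. By maximality, each of its children carries at most $2/3$ of $L$, and hence at least $1/3$.

We also maintain a subspace $E$ and a point $c\in E$, starting from $E=\{0\}$ and $c=0$. In round $t$, we enlarge $E$ to $E_t$ by Operation 1 and then reply by Operation 2.

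*Operation 1: adding a unit vector $u\perp E$.* Choose $a\le b$ so that each of the conditions

$$\langle u,z\rangle\le a,\qquad a\le\langle u,z\rangle\le b,\qquad\langle u,z\rangle\ge b$$

holds on at least a third of $L$. The $\lceil|L|/3\rceil$-th smallest and largest values of $\langle u,\cdot\rangle$ will do.

If $b-a\ge K\delta$, one of the two outer parts has smaller $T_{K\delta}$ than $L$, by Lemma 2.1. Keep that part, at cost $\log_23$, and restart the operation. This happens at most $T(K\delta)$ times during the whole game.

If $b-a<K\delta$, divide $[a,b]$ into $K$ equal intervals and keep the leaves in the most populated one. The cost is $\log_2(3K)$. Let $\xi$ be the midpoint of this interval. Adjoin $u$ to $E$ and replace $c$ by $c+\xi u$. For every surviving $z$, the quantity $\|P_Ez-c\|^2$ increases by at most $\delta^2/4$.

*Operation 2: replying.* Let $v$ be the current vertex. Put $g=\nabla\ell_v$ and $e(z)=\langle P_Eg,z-c\rangle$.

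Suppose that, for one choice of sign, $\pm e>\delta/4$ on at least $1/12$ of $L$. Keep these leaves, at cost $\log_212$, replace $c$ by $c\pm(\delta/4)P_Eg$, and restart the operation. This is a perceptron correction [24]. For every surviving $z$, it decreases $\|P_Ez-c\|^2$ by at least $\delta^2/8-\delta^2/16=\delta^2/16$. Since Operation 1 adds at most $2m\cdot\delta^2/4$ in total, there are at most $8m$ corrections during the whole game.

Otherwise, below each child of $v$, the leaves with $|e|\le\delta/4$ form at least $1/3-2/12=1/6$ of $L$. With $g^\perp=g-P_Eg$, we have

$$\ell_v(z)=\ell_v(c)+e(z)+\langle g^\perp,z\rangle .$$

If $\ell_v(c)\le\delta/2$, keep those leaves below $v1$; they satisfy $\langle g^\perp,z\rangle\ge\delta/4$. If $\ell_v(c)>\delta/2$, keep those below $v0$; they satisfy $\langle-g^\perp,z\rangle\ge\delta/4$. The cost is $\log_26$. Reply with the corresponding vector $g_t=\pm g^\perp/\|g^\perp\|$. Since $\|g^\perp\|\le1$, all surviving leaves satisfy $\langle g_t,z\rangle\ge\delta/4$.

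At every stage the total cost is at most

$$T(K\delta)\log_23+2m\log_2(3K)+8m\log_212+m\log_26\le0.2n+37m\log_2K\le0.385n .$$

This is less than $n\log_2(4/3)$. Hence every operation can be carried out, and any leaf that survives to the end is a suitable $z$. □

We next construct a bounded monotone map that conceals repeated coordinates.

**Lemma 3.4** *Let $\eta>0$. For $y\in\mathbb R^m$, define*

$$M_0=\max\{0,\max_ty_t-\eta\},\qquad M_t=\max\{M_{t-1},y_t\},\qquad\pi_t(y)=M_t-M_{t-1}.$$

*Then $\pi$ is monotone and $\|\pi(y)-\pi(y')\|\le2\min\{\|y-y'\|,\eta\}$.*

*Proof* We have $\pi_t\ge0$ and $\sum_t\pi_t\le\eta$, with equality in the latter if $M_0>0$. Also $y_t\le M_t$, with equality if $\pi_t>0$. Let $\Delta$ denote the difference between the values at $y$ and at $y'$. These two complementarity relations give

$$\langle\Delta\pi,\Delta y\rangle\ge\sum_t\Delta\pi_t\,\Delta M_t=\Delta M_0\sum_t\Delta\pi_t+\sum_{s\le t}\Delta\pi_s\Delta\pi_t\ge\tfrac12\|\Delta\pi\|^2 .$$

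This proves monotonicity and the Lipschitz bound. The remaining bound follows from $\|\pi\|\le\eta$. □

**Theorem 3.2** *Assume (C1). Let $K\ge2$ and $N\ge1$ be integers with*

$$T(K\delta)\le T(\delta)/8,\qquad400\,N\log_2K\le T(\delta). \tag{3.2}$$

*Then*

$$G_N\ge2^{-7}\delta\,\omega(\delta),\qquad F_N\ge2^{-10}\delta\,\omega(\delta/N).$$

*The first condition in (3.2) follows from the second whenever $K\delta>D$.*

*Proof* The last assertion holds because $T(r)=0$ for $r>D$.

Fix an algorithm, with queries $x_1,\dots,x_N$ and output $x_m=\hat x$, where $m=N+1$. Put $\eta=\delta/4$. When $x_t$ is announced, apply Lemma 3.3 to

$$E_t=\operatorname{span}\{x_1,\dots,x_t,g_1,\dots,g_{t-1}\}.$$

We obtain orthonormal vectors $g_t$ and, at the end, a point $z\in C$ with

$$\langle g_s,x_t\rangle=0\quad(s\ge t),\qquad\langle g_t,z\rangle\ge\eta\quad(t\le m). \tag{3.3}$$

For each instance below we check that the answer at $x_t$ depends only on $g_1,\dots,g_t$. The answers can then be given as the queries arrive.

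*Variational inequalities.* Put $\kappa=\eta/(2\langle g_m,z\rangle)\le1/2$ and

$$y_t(x)=\eta-\langle g_t,x\rangle\quad(t<m),\qquad y_m(x)=\eta-\kappa\langle g_m,x\rangle .$$

Define

$$Ax=\frac{\omega(\eta)}{2\eta}\sum_{t=1}^m\pi_t(y(x))\,\nabla y_t .$$

The affine map $x\mapsto y(x)$ is nonexpansive. By Lemma 3.4 and (2.1), $A$ satisfies (C2).

By (3.3), $y_s(x_t)=\eta$ for all $s\ge t$. Therefore $\pi_s(y(x_t))=0$ for $s>t$. For $t\le N$, the value $Ax_t$ is thus determined by $g_1,\dots,g_t$.

At $z$ we have $y_t\le0$ for $t<m$ and $y_m=\eta/2$. So $\pi_m=\eta/2$ and the other coordinates vanish. Consequently,

$$\operatorname{gap}(\hat x)\ge\langle Az,\hat x-z\rangle=\frac{\omega(\eta)}4\big(y_m(\hat x)-y_m(z)\big)=\frac{\eta\,\omega(\eta)}8\ge2^{-7}\delta\omega(\delta).$$

*Convex minimization.* We use local smoothing, as in [8]. Put $r=\eta/(8m)$ and

$$\varphi(x)=\max_{t\le m}\{-\langle g_t,x\rangle-4tr\},\qquad\varphi_r(x)=\min_y\Big\{\varphi(y)+\frac{\|x-y\|^2}{2r}\Big\}.$$

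Then $\varphi-r/2\le\varphi_r\le\varphi$. The gradient of $\varphi_r$ has norm at most one and is $1/r$-Lipschitz. By (2.1), $f=\omega(r)\varphi_r/2$ satisfies (C2) and (C3).

On $B[x_t,2r]$, every piece of index $s>t$ is dominated by piece $t$. Proximal points lie within distance $r$ of their arguments. Hence $f$ is determined near $x_t$ by $g_1,\dots,g_t$.

Finally, $\varphi_r(\hat x)\ge-4mr-r/2$ and $\varphi_r(z)\le-\eta-4r$. Thus

$$f(\hat x)-f(z)\ge\eta\,\omega(r)/4\ge2^{-10}\delta\,\omega(\delta/N).\qquad\square$$

### 3.4 Comparison of the two dimensions

The upper bounds involve $R$ and the lower bounds involve $T$. It remains to bound $R$ by $T$. The issue is that a single point must be chosen before the cut is known. It corresponds to proper learning, studied in related settings in [25, 26].

**Lemma 3.5** *Let $n=R(\delta)$. There is a finite rooted tree of depth $n$, whose edges carry cuts and probabilities, with the following properties.*

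1. *At each inner vertex, the random cut $\ell$ on an outgoing edge satisfies $\mathbb E\,\ell(q)\ge3\delta/4$ for all $q\in C$.*
2. *Each leaf has depth $n$ and carries a point of $C$ at which all cuts on its path are nonpositive.*

*The convex hull $Q$ of these points satisfies $R_{3\delta/4}(Q)\ge n$.*

*Proof* Suppose that $R_\delta(V)\ge k+1$. Let $\mathcal L$ be the set of cuts with $R_\delta(V\cap\{\ell\le0\})\ge k$. By Definition 2.2 and separation, each $q\in C$ has $\ell(q)\ge\delta$ for some $\ell\in\mathcal L$.

The weakly compact sets $C\cap\{\ell\le3\delta/4\}$, $\ell\in\mathcal L$, therefore have empty intersection, and so does a finite subfamily. Lemma 2.2 gives probabilities on this subfamily that satisfy 1. Start from $V=C$ and recurse on the sets $V\cap\{\ell\le0\}$.

Let $Q_v$ be the convex hull of the points below a vertex $v$. Given an inner vertex $v$ and $q\in\mathcal H$, some edge from $v$ to a child $v'$ has $\ell(P_Cq)\ge3\delta/4$. Then $\operatorname{dist}(q,Q_{v'})\ge\operatorname{dist}(P_Cq,Q_{v'})\ge3\delta/4$. The last assertion follows by induction from the leaves. □

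The next lemma is a smoothed center-of-gravity argument; compare [4, 27].

**Lemma 3.6** *Let $Q\subset\mathbb R^M$ be compact and convex. Let $\mu$ be a finite measure with a log-concave density, and suppose that $\mu(z+S)\ge\gamma_\sigma(S)$ for all $z\in Q$ and all symmetric Borel sets $S$. Then*

$$R_{2\sigma}(Q)\le3\ln\mu(\mathbb R^M).$$

*In particular, $R_{2\sigma}(Q)\le3\ln W_\sigma(Q)$.*

*Proof* Put $n=R_{2\sigma}(Q)$ and $U_0=\mathbb R^M$. Let $q_t$ be the centroid of $\mu$ on $U_{t-1}$. Definition 2.2 provides nested nonempty sets $V_t\subset Q$ and unit vectors $g_t$ with $\langle g_t,z-q_t\rangle\ge2\sigma$ on $V_t$. Put

$$U_t=U_{t-1}\cap\{x:\langle g_t,x-q_t\rangle\ge0\}.$$

For $z\in V_t$, the set $U_t$ contains $\{x:|\langle g_i,x-z\rangle|\le2\sigma,\ i\le t\}$. By Lemma 2.3(2), $\mu(U_t)\ge0.95^t$, so the next centroid is defined. Lemma 2.3(1) now gives

$$0.95^n\le(1-1/e)^n\mu(\mathbb R^M),$$

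which implies the bound. The integrand defining $W_\sigma(Q)$, with its normalizing factor, is log-concave and dominates the Gaussian density centered at each $z\in Q$. This proves the last assertion. □

**Theorem 3.3** *Assume (C1). For every $\delta>0$,*

$$R(\delta)\le7\sum_{j\ge0}(j+2)\,2^j\,T(2^{j-1}\delta). \tag{3.4}$$

*If $T(\delta)\le b\,\delta^{-1/\alpha}$ for all $\delta>0$, then*

$$R(\delta)\le\begin{cases}c\,\delta^{-1/\alpha},&\alpha<1,\\ c\,\delta^{-1/\alpha}\ln^2(2+1/\delta),&\alpha\ge1,\end{cases} \tag{3.5}$$

*where $c$ depends only on $\alpha$, $b$, and $D$.*

*Proof* **Step 1: proof of (3.4).** We use an auxiliary independent sample, as in [13]. Follow a random path in the tree of Lemma 3.5, with cuts $\ell_1,\dots,\ell_n$ and final point $z$. At the $t$-th vertex, draw an independent copy $\ell_t'$ of $\ell_t$, which does not affect the path. Conditioning on the path gives $\mathbb E\,\ell_t'(z)\ge3\delta/4$.

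Put $r_j=2^{j-1}\delta$ and $Z_r=\#\{t:\ell'_t(z)\ge r\}$. Every real $x$ satisfies $x\le\delta/2+\sum_{j\ge0}r_j\mathbf 1_{\{x\ge r_j\}}$. Hence

$$n/2\le\sum_{j\ge0}2^j\,\mathbb EZ_{r_j}. \tag{3.6}$$

Fix $r>0$ and $\beta\ge1$. Let $\psi(V)=\beta^{T_r(V)}$ for nonempty $V\subset C$, and let $\psi(\emptyset)=0$. By Lemma 2.1(1), every cut satisfies

$$\psi(V\cap\{\ell\le0\})+\psi(V\cap\{\ell\ge r\})\le(1+1/\beta)\,\psi(V). \tag{3.7}$$

For $I\subset\{1,\dots,t\}$, define

$$V_{t,I}=\{u\in C:\ \ell_i(u)\le0\ (i\le t),\ \ \ell_i'(u)\ge r\ (i\in I)\},\qquad Y_t=\sum_I\psi(V_{t,I}).$$

If $t\notin I$, then $V_{t,I}=V_{t-1,I}\cap\{\ell_t\le0\}$ and $V_{t,I\cup\{t\}}\subset V_{t-1,I}\cap\{\ell_t'\ge r\}$. Given the past, $\ell_t$ and $\ell'_t$ have the same law. So (3.7) yields $\mathbb EY_t\le(1+1/\beta)\mathbb EY_{t-1}$.

We have $Y_0=\beta^{T(r)}$. Also $Y_n\ge2^{Z_r}$, because $z$ belongs to $2^{Z_r}$ of the sets $V_{n,I}$. By Jensen's inequality,

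$$(\ln2)\,\mathbb EZ_r\le T(r)\ln\beta+n/\beta .$$

Use $\beta=4^{j+2}$ for $r=r_j$ in (3.6). We obtain

$$\Big(\frac{\ln2}2-\frac18\Big)n\le\ln4\sum_{j\ge0}(j+2)2^jT(r_j),$$

which proves (3.4).

For $\alpha<1$, summing the series gives (3.5). For $\alpha=1$, it does so as well, since the terms with $r_j>D$ vanish. From now on let $\alpha>1$ and $\delta\le D$. Let $Q$ be the polytope of Lemma 3.5, and identify its affine hull with $\mathbb R^M$.

**Step 2: volumes of projections.** Let $X=PQ\subset\mathbb R^k$ be an orthogonal projection of rank $k\le M$, and let $r>0$. Then $T_r(X)\le T(r)$, because $\ell\circ P$ is a cut whenever $\ell$ is.

Divide $X$ into three parts of equal volume by two hyperplanes orthogonal to the first coordinate axis. If they are at distance at least $r$, keep an outer part with smaller $T_r$ and repeat. Otherwise keep the middle part and pass to the next coordinate.

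After at most $T(r)+k$ divisions, what remains lies in a cube of side $r$. Thus $\operatorname{vol}(X)\le3^{T(r)+k}r^k$. Taking $r=(b/k)^\alpha$, we find

$$\operatorname{vol}(PQ)^{1/k}\le9b^\alpha k^{-\alpha}. \tag{3.8}$$

**Step 3: local widths and coverings.** Put $\varrho_i=D\,2^{i(1/2-\alpha)}$ and $X_i=(Q-Q)\cap B[0,\varrho_i]$. The unit ball of $\mathbb R^k$ has volume at least $k^{-k/2}$. By (3.8) and Lemma 2.3(5),

$$v_k(X_i)\le\min\{\varrho_i,\ c\,k^{1/2-\alpha}\}.$$

Split the sum in Lemma 2.3(6) at $k=2^i$. Since $\alpha>1$, we get

$$w(X_i)\le c\,(1+i)\,2^{i(1-\alpha)}. \tag{3.9}$$

For $x\in Q$, the set $Q\cap B[x,\varrho_i]$ lies in $x+X_i$. By Lemma 2.3(4), it is covered by at most $\exp(c(1+i)^22^i)$ balls of radius $\varrho_{i+1}$ with centers in $Q$.

Start from $\varrho_0=D$ and iterate. It follows that $Q$ is covered by at most $\exp(c(1+i)^22^i)$ translates of $X_i$, with a new constant $c$. Lemma 2.3(3) and (3.9) then give

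$$\ln W_\sigma(Q)\le c\,(1+i)^22^i+c\,(1+i)\,2^{i(1-\alpha)}/\sigma .$$

This way of estimating $W_\sigma$ by coverings and local widths is also used in [28]. Take $\sigma=3\delta/8$ and the least $i\ge0$ with $2^{-i\alpha}\le\delta$. Lemmas 3.5 and 3.6 give $R(\delta)\le3\ln W_\sigma(Q)$, and (3.5) follows. □

### 3.5 The optimal rates

**Theorem 3.4** *Assume (C1) and $T(\delta)\asymp\delta^{-1/\alpha}$ as $\delta\to0$. Put*

$$\rho_N=N^{-\alpha},\qquad\bar\rho_N=\begin{cases}N^{-\alpha},&\alpha<1,\\(N^{-1}\ln^2N)^\alpha,&\alpha\ge1.\end{cases}$$

*There are constants $c_1,c_2,N_0>0$, depending only on $C$, such that for every modulus $\omega$ and every $N\ge N_0$,*

$$c_1\,\rho_N\,\omega(\rho_N)\le G_N\le c_2\,\bar\rho_N\,\omega(\bar\rho_N),$$

$$c_1\,\rho_N\,\omega(\rho_N/N)\le F_N\le c_2\,\bar\rho_N\,\omega(\bar\rho_N/N).$$

*The upper bounds require only $T(\delta)=O(\delta^{-1/\alpha})$.*

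*Proof* The function $T$ is nonincreasing and vanishes beyond $D$. Hence $T(\delta)\le b\delta^{-1/\alpha}$ for all $\delta>0$ and some $b$.

By (3.5), the hypothesis of Theorem 3.1 holds with a sufficiently large constant $B$ if $\alpha<1$. If $\alpha\ge1$, it holds with $B=c(\ln N)^{2\alpha}$ for a sufficiently large $c$. The upper bounds follow from (2.1).

Suppose also that $T(\delta)\ge a\delta^{-1/\alpha}$ for small $\delta$. Fix an integer $K\ge2$ with $bK^{-1/\alpha}\le a/8$, and take

$$\delta=\big(a/(400N\log_2K)\big)^\alpha .$$

Then (3.2) holds for large $N$, and Theorem 3.2 gives the lower bounds. □

The exponents can be determined with no regularity assumption on $C$.

**Theorem 3.5** *Let $C$ be any nonempty, bounded, closed, and convex subset of $\mathcal H$. Let $\omega(r)=Lr^\nu$ for $r>0$, where $L>0$ and $0\le\nu\le1$. Then*

$$\sup\{\beta:\ G_N=O(N^{-\beta})\}=(1+\nu)\,\alpha(C),$$

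$$\sup\{\beta:\ F_N=O(N^{-\beta})\}=(1+\nu)\,\alpha(C)+\nu .$$

*Proof* Apply the upper bounds of Theorem 3.4 with any $\alpha<\alpha(C)$. This shows that each left side is at least the right side.

Conversely, let $\alpha>\alpha'>\alpha(C)$. By (1.1), there are $\delta_k\to0$ with $T(\delta_k)\ge\delta_k^{-1/\alpha'}$. Put

$$N_k=\lceil\delta_k^{-1/\alpha}\rceil,\qquad K_k=\lceil D/\delta_k\rceil+1 .$$

For large $k$, condition (3.2) holds with these values. Since $\delta_k\ge N_k^{-\alpha}$, Theorem 3.2 gives

$$G_{N_k}\ge2^{-7}LN_k^{-(1+\nu)\alpha},\qquad F_{N_k}\ge2^{-10}LN_k^{-(1+\nu)\alpha-\nu}.$$

Let $\alpha$ decrease to $\alpha(C)$. □

**Remark 3.2** We record four consequences.

(i) On every bounded convex set, the direction $d_n$ yields the optimal exponent once the base point is chosen as a center.

(ii) For general monotone operators, no inertial rule or line search can improve this exponent. The operators in Theorem 3.2 have finite rank and are Lipschitz continuous, so they also satisfy the assumptions of [3].

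(iii) For gradients, Algorithm 3.2 increases the exponent by $\nu$, whatever the set, and no deterministic algorithm does better.

(iv) The case $\nu=0$ concerns nonsmooth convex minimization. Its optimal exponent $\alpha(C)$ thus determines the exponents of all the Hölder classes considered here.

## 4 Examples and applications

### 4.1 Theoretical examples

**Example 4.1** (Hilbert cubes) Let $C=\{x\in\ell_2:|x_i|\le i^{-\alpha}\}$ with $\alpha>1/2$. We show that no logarithm is lost here. Coordinate cuts give $T(\delta)\ge\lfloor(2/\delta)^{1/\alpha}\rfloor$.

Let $P$ be the projection onto the first $M$ coordinates, with $M$ so large that $\|x-Px\|\le\delta/2$ on $C$. Induction in Definition 2.2 gives $R(\delta)\le R_{\delta/2}(PC)$. Put

$$\sigma=\delta/4,\qquad\Sigma=\operatorname{diag}(\sigma^2+i^{-2\alpha})_{i\le M},\qquad\Pi=\prod_{i\le M}(1+i^{-2\alpha}/\sigma^2).$$

Let $\mu_0$ be the centered Gaussian law with covariance $\Sigma$. Comparing densities gives $\mu_0\ge\Pi^{-1/2}\gamma_\sigma$. For $z\in PC$, the inequality $x/(1+x)\le\ln(1+x)$ gives $\langle z,\Sigma^{-1}z\rangle\le\ln\Pi$. For symmetric $S$, we obtain

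$$\mu_0(z+S)\ge e^{-\langle z,\Sigma^{-1}z\rangle/2}\mu_0(S)\ge\Pi^{-1}\gamma_\sigma(S).$$

Lemma 3.6, applied to $\Pi\mu_0$, yields

$$R(\delta)\le3\int_0^\infty\ln(1+16\,x^{-2\alpha}\delta^{-2})\,dx=c_\alpha\delta^{-1/\alpha}.$$

Thus $T(\delta)\asymp\delta^{-1/\alpha}$, and Theorem 3.1 matches the lower bounds of Theorem 3.4. For the feasible set of [3, Example 4.3], where $\alpha=1$, we get

$$G_N\asymp\frac{\omega(1/N)}N,\qquad F_N\asymp\frac{\omega(1/N^2)}N$$

for every modulus.

**Example 4.2** ($\ell_p$ balls) Let $C=\{x\in\ell_2:\sum_i|x_i|^p\le1\}$ with $1\le p\le2$. We claim that $T(\delta)\asymp\delta^{-p}$. The set contains the cube $[-n^{-1/p},n^{-1/p}]^n$, which gives the lower bound. For $p=2$ the upper bound is Lemma 2.1.

Let $p<2$. Take a tree of depth $n=T(\delta)$ and a uniformly random leaf $z$. The conditional means of $z$ along its path form a martingale with increments $\pm h_t$, where $h_t$ is determined before step $t$. We use Burkholder's inequality [29]: the square function $S$ of a real martingale with final value $X$ satisfies

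$$\lambda^p\,\mathbb P(S>\lambda)\le c_p\,\mathbb E|X|^p,\qquad c_1=3 .$$

At the $t$-th vertex $v$, put $g=\nabla\ell_v$ and $a=|\langle g,h_t\rangle|$. The variable $\ell_v(z)-\delta/2$ has opposite signs below the two children. Hence $a\ge\delta/2$, and the mean modulus of this variable below either child is at most $2a$. By Burkholder's inequality, $\sum_{s>t}\langle g,h_s\rangle^2\le144a^2$ with conditional probability at least $1/2$.

Put $H_t=I+\delta^{-2}\sum_{s\ge t}h_s\otimes h_s$. On the event just described, the Cauchy–Schwarz inequality gives

$$\frac{\det H_t}{\det H_{t+1}}=1+\delta^{-2}\langle h_t,H_{t+1}^{-1}h_t\rangle\ge1+\frac{a^2}{\delta^2+144a^2}\ge\frac{149}{148}.$$

The ratio is always at least one. Let $S_i^2=\sum_t(h_t)_i^2$. Hadamard's inequality and Burkholder's inequality now yield

$$\frac n{300}\le\mathbb E\ln\det H_1\le\sum_i\int_0^\infty\frac{2\lambda\,\mathbb P(S_i>\lambda)}{\delta^2+\lambda^2}\,d\lambda\le c\,\delta^{-p}\sum_i\mathbb E|z_i|^p\le c\,\delta^{-p}.$$

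Thus $\alpha(C)=1/p$. For $1<p\le2$, Theorem 3.4 gives the exact orders

$$G_N\asymp N^{-1/p}\omega(N^{-1/p}),\qquad F_N\asymp N^{-1/p}\omega(N^{-1-1/p}).$$

For $p=\nu=1$, we recover the exponent $2$ found for monotone problems in [11].

**Example 4.3** (Fixed directions do not suffice) Attach orthonormal vectors $e_v$ to the non-root vertices of a complete binary tree of depth $n$. Let $z_v$ be the sum of these vectors along the path to $v$. Let $C$ be the convex hull of the $z_v$ over all leaves.

The cuts $\langle e_{v1},\cdot\rangle$ show that $T(1)\ge n$. Since $D^2=2n$, Lemma 2.1 gives $T(8)\le n/8$. By Theorem 3.2,

$$G_N\ge2^{-7}\omega(1)\qquad\text{for }1\le N\le n/1200 .$$

In contrast, the ordinary fat-shattering dimension at scale $\delta$ is $O(\sqrt n/\delta)$. To see this, suppose that $k$ fixed cuts $\ell_i$ realize on $C$ all $2^k$ patterns of the alternatives $\ell_i\le0$ and $\ell_i\ge\delta$. The map

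$$Jx=k^{-1/2}(\langle\nabla\ell_i,x\rangle)_{i\le k}$$

has Hilbert–Schmidt norm at most one. By the Gilbert–Varshamov bound, $JC$ contains at least $e^{k/8}$ points at mutual distances at least $\delta/2$.

Fix $r>0$. Repeatedly choose a deepest remaining vertex $v$ that has a remaining descendant $u$ with $\|J(z_u-z_v)\|>r$. Mark the two children of $v$ and delete its strict descendants. The vectors $z_u-z_v$ so obtained are orthogonal and have norm at most $\sqrt n$, so there are at most $n/r^2$ of them. The marked vertices and the root therefore give an $r$-net of $\{Jz_v\}$ with at most $1+2n/r^2$ points.

Carl [30] proved that if a subset of a Hilbert unit ball has $\varepsilon$-nets of size $O(\varepsilon^{-2})$, then its convex hull has $\varepsilon$-nets of size $\exp O(1/\varepsilon)$. Rescaling by $\sqrt n$ gives $k=O(\sqrt n/\delta)$.

### 4.2 Application to optimal control problems

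The control problems in [3] have, after rescaling time, the feasible set $C=\{u\in L^2([0,1]):|u|\le1\}$. Controls that are constant on $n$ equal intervals give $T(2n^{-1/2})\ge n$. With Lemma 2.1, this shows that $T(\delta)\asymp\delta^{-2}$. By Theorem 3.4,

$$G_N\asymp N^{-1/2}\omega(N^{-1/2}),\qquad F_N\asymp N^{-1/2}\omega(N^{-3/2}).$$

These are the rates of the ball. Bounds on the controls therefore give no improvement in the worst case. A faster rate has to use further properties of the operator, such as the low rank of a terminal cost.

**Table 1** Optimal exponents for $\nu$-Hölder data

| Feasible set | $\alpha(C)$ | Monotone (VIP) | Convex minimization |
|---|---|---|---|
| Hilbert ball, bounded controls | $1/2$ | $(1+\nu)/2$ | $(1+3\nu)/2$ |
| $\ell_p$ ball, $1\le p\le2$ | $1/p$ | $(1+\nu)/p$ | $(1+\nu)/p+\nu$ |
| Hilbert cube with half-sides $1/i$ | $1$ | $1+\nu$ | $1+2\nu$ |
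| Cube with half-sides $i^{-\alpha}$, $\alpha>1/2$ | $\alpha$ | $(1+\nu)\alpha$ | $(1+\nu)\alpha+\nu$ |

## 5 Conclusions

We have shown that one geometric exponent determines the optimal deterministic convergence exponents of Hölder monotone variational inequalities and of convex minimization on every bounded closed convex subset of a Hilbert space. For sets whose dimension $T(\delta)$ has exact polynomial order, the bounds hold uniformly over all moduli of continuity.

The results have the following limits. The upper bounds require monotonicity and do not cover the whole pseudo-monotone class of [3]. We count evaluations only, and centers may be expensive to compute. For general sets with $\alpha\ge1$, a squared logarithm separates the upper and lower bounds on the number of evaluations. We do not know whether it can be removed, or whether randomization changes the exponent for some set.
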